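# Locally Private Learning with Quantum Communication: Statistical Queries, Minimax Risk, and Approximate Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local differential privacy when users and an untrusted server exchange quantum messages, keep quantum memories, and interact for arbitrarily many rounds. We show that, on classical data, these resources do not enlarge what can be learned. Any such protocol with $n$ users on a domain $\mathcal X$ can be simulated by $\tilde O(n\log|\mathcal X|)$ classical statistical queries of tolerance $\tilde\Omega(1/\sqrt n)$. For a finite model class $\mathcal P$, sequential randomized response matches its risk, up to an arbitrarily small constant, with $O(n\log|\mathcal P|)$ users. Both results hold for pure privacy against honest-but-curious parties, and for approximate privacy with $\delta\lesssim n^{-2}$ against malicious ones. They follow from a strong data-processing inequality for entire protocols that does not depend on the number of rounds or the size of the messages. We also show that the remaining notion, approximate privacy against honest-but-curious parties, collapses to the central model.

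## 1 Introduction

In the local model of differential privacy (LDP), each user protects her own data point from everyone else. Kasiviswanathan et al. (2011) determined what can be learned in this model when users speak once, in sequence: the same classes as with statistical queries (SQ; Kearns, 1998). In particular, parities need exponentially many users, although a trusted curator learns them from linearly many.

Arunachalam, Quek and Smolin (2021) asked for a quantum version of this equivalence. Angrisani and Kashefi (2022) gave one for users who perform a private measurement and report its classical outcome. Their theorem does not cover protocols that *communicate* quantum information. Such protocols can outperform classical ones even on classical data, using either quantum messages (Nam et al., 2025) or shared entanglement (Jung, Nam and Lee, 2026). This leaves the question of whether quantum communication takes locally private learning beyond statistical queries.

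The classical proof does not decide this question. It samples the transcript one message at a time, and a quantum protocol has no transcript. The server can query users in superposition, entangle them with each other, and hand their messages back. Small phases contributed by different users can also add coherently, so the information in individual messages need not control the information in the output.

In this paper, we settle the question for fully interactive protocols. Our approach bounds the output of the whole protocol at once, without following it from round to round.

### 1.1 Contributions

We consider *active* adversaries, who may deviate arbitrarily, and *passive* adversaries, who follow the protocol. On i.i.d. classical data, the learning power of quantum local protocols is as follows.

| | Pure privacy | Approximate privacy, $0<\delta\lesssim n^{-2}$ |
|---|---|---|
| Active adversary | statistical queries | statistical queries |
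| Passive adversary | statistical queries | central differential privacy |

The three SQ entries are Theorem 7, and the fourth is Proposition 12. The underlying inequality (Theorem 6) has further consequences.

- **Minimax risk.** The private Decision-Estimation Coefficient (DEC) of Chen and Rakhlin (2025) also lower bounds the risk of quantum protocols. At constant excess risk, the quantum advantage in sample size is therefore at most logarithmic in the size of the model class (Section 5.1).
- **Concrete problems.** Learning parities on $d$ bits needs $\Omega(2^d/\alpha^2)$ users. For distribution estimation and for testing between convex hypotheses, the advantage is at most a constant factor (Section 5.2).
- **Quantum data.** Under pure privacy against active adversaries, the inequality extends to users who hold quantum states. It shows that estimating all Pauli observables needs exponentially many users (Section 5.3).

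All of these statements concern samples and queries. Our simulations are not computationally efficient.

### 1.2 Related work

**Interaction in the local model.** Duchi, Jordan and Wainwright (2018) proved strong data-processing inequalities for sequential protocols. Duchi and Rogers (2019) and Joseph, Mao, Neel and Roth (2019) obtained lower bounds under full interaction, using the fact that the likelihood of a transcript factors over users. Our product form is an operator version of that fact. Joseph, Mao and Roth (2020) separated full from sequential interaction and raised the question of what non-sequential protocols can learn. Bun, Nelson and Stemmer (2018) converted approximately private local randomizers into pure ones.

**Complexity measures.** Chen and Rakhlin (2025) showed that the information in a classical private channel is described by a distribution over bounded queries, and characterized sequential private learning through the DEC. We use their DEC upper bound and their Gaussian rounding of vector-valued queries. Our SQ simulation updates a reference distribution by multiplicative weights, as in Feldman (2017).

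**Quantum privacy.** We use the standard indistinguishability notion of quantum differential privacy (Aaronson and Rothblum, 2019; Hirche, Rouzé and França, 2023). Passive adversaries follow the honest players of Klauck (2004); see also Dupuis, Nielsen and Salvail (2010). Klauck showed that, in two-party quantum computation, allowing small leakage can make new functions privately computable. Proposition 12 is an instance of the same phenomenon. For active adversaries, we use the representation of quantum strategies due to Gutoski and Watrous (2007) and Chiribella, D'Ariano and Perinotti (2009), together with a smoothing step in the style of Datta and Renner (2009).

## 2 Overview of Results

Throughout, $0<\alpha\le1$, all Hilbert spaces are finite-dimensional, and $c,C>0$ denote universal constants. For nonnegative measures we write $h^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. Then $h^2\le\|\mu-\mu'\|_1$, and $D_{\rm TV}\le h$ for probability measures.

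### 2.1 Quantum local protocols

User $i\in[n]$ holds a point $x_i$ of a finite set $\mathcal X$ and a private quantum memory $A_i$. All memories start empty. For each round $t=1,\dots,R$:

- The server applies an isometry $V_t$ to its memory, producing a new memory and a message for user $i_t$.
- That user applies an isometry $U_{t,x_{i_t}}$ to her memory and the message, producing a new memory and a reply. The reply joins the server's memory.

Finally, the server measures its memory with a POVM $(E_y)_{y\in\mathcal Y}$, where $\mathcal Y$ is finite. We write $\pi_P$ for the law of $y$ when $x_1,\dots,x_n$ are drawn independently from $P\in\Delta(\mathcal X)$.

There is no bound on $R$ or on any dimension. Coins and intermediate measurements are represented by their purifications. The server can distribute entanglement and forward messages between users. It can also choose users adaptively, by polling everyone and sending blank messages to all but one.

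**Privacy.** Two states $\sigma,\sigma'$ are $(\alpha,\delta)$-*close* if $\operatorname{tr}E\sigma\le e^\alpha\operatorname{tr}E\sigma'+\delta$ for all $0\preceq E\preceq I$, and the same holds with $\sigma,\sigma'$ exchanged.

**Definition 1 (Active privacy).** A protocol is *actively $(\alpha,\delta)$-private* if, for every user $i$ and every quantum adversary playing the other side of her rounds, the adversary's final states under any two values of $x_i$ are $(\alpha,\delta)$-close.

**Definition 2 (Passive privacy).** A protocol is *passively $(\alpha,\delta)$-private* if, for all $i$, $t$ and all datasets $x,x'$ that differ only at $i$, the states of all registers other than $A_i$ after round $t$ are $(\alpha,\delta)$-close.

Active privacy implies passive privacy, since an adversary can simulate the other parties and stop at round $t$. We call a protocol **$(\alpha,\delta)$-local** if it is actively $(\alpha,\delta)$-private, or if $\delta=0$ and it is passively $(\alpha,0)$-private.

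### 2.2 Guarantees

A statistical query is a function $\phi:\mathcal X\to[-1,1]$. An oracle of tolerance $\xi$ may answer with any number within $\xi$ of $\mathbb E_P\phi$.

**Theorem 1 (SQ simulation; Informal).** *Let $\delta\lesssim n^{-2}$. The output of any $(\alpha,\delta)$-local protocol can be sampled, up to a small constant in total variation, using $\tilde O(n\log|\mathcal X|)$ statistical queries of tolerance $\tilde\Omega(1/\sqrt n)$.*

Converting these queries back into a classical private protocol loses a polynomial factor. For a finite model class, a logarithmic factor suffices.

**Theorem 2 (Minimax risk; Informal).** *Let $\delta\lesssim n^{-2}$. For any finite $\mathcal P\subseteq\Delta(\mathcal X)$ and any bounded loss, the worst-case risk of an $(\alpha,\delta)$-local protocol is matched, up to a small constant, by a classical sequential $\alpha$-LDP protocol with $O(n\log|\mathcal P|)$ users.*

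## 3 Information Bounds for Quantum Protocols

In this section, we replace the transcript by an algebraic description of the output and then bound how it depends on $P$. Proofs are in Appendix B.

### 3.1 Product forms

To cover quantum data later, we allow the parameter to range over any convex set $\mathcal D$. For now, $\mathcal D=\Delta(\mathcal X)$.

**Definition 3 (Product form).** A family $(\pi_P)_{P\in\mathcal D}$ has an *$(\alpha,\eta)$-product form* if there are operators $T_y\succeq0$ on a space $\bigotimes_{i=1}^nW_i$, and affine maps $P\mapsto G_i(P)\succeq0$ into the operators on $W_i$, such that for all $P,Q\in\mathcal D$:

1. $G_i(P)\preceq e^{2\alpha}G_i(Q)$ for every $i$.
2. The measure $w_P(y):=\operatorname{tr}\big[T_y\bigotimes_iG_i(P)\big]$ satisfies $\|w_P-\pi_P\|_1\le\eta$.
3. If $s\in[0,1]$ and $G_i':=(1+s)G_i(Q)-sG_i(P)\succeq0$ for every $i$, then $\sum_y\operatorname{tr}\big[T_y\bigotimes_iG_i'\big]\le1+\eta$.

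Condition 3 bounds the total mass when we extrapolate from $Q$ away from $P$. It substitutes for exact normalization, which is lost under approximate privacy.

**Proposition 3.** *A passively $(\alpha,0)$-private protocol has an $(\alpha,0)$-product form.*

Pure privacy lets us reproduce a change of $x_i$ by an operator on $A_i$ alone. The proof shows that this operator can be chosen independently of the other inputs.

**Proposition 4.** *If $\eta:=42n\sqrt\delta\le1$, an actively $(\alpha,\delta)$-private protocol has an $(\alpha,\eta)$-product form.*

Here we smooth each user's entire strategy in one step, so the error does not grow with the number of rounds.

### 3.2 A strong data-processing inequality

**Proposition 5.** *Suppose that $(\pi_P)_{P\in\mathcal D}$ has an $(\alpha,\eta)$-product form with $\eta\le1/2$. For every $Q\in\mathcal D$ there is an affine map $v_Q$ from $\mathcal D$ into a Euclidean unit ball such that, for all $P\in\mathcal D$,*
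$$h^2(\pi_P,\pi_Q)\le 6e^{2\alpha}(e^{2\alpha}-1)^2\,n\,\|v_Q(P)-v_Q(Q)\|^2+24e^{2\alpha}\eta .$$

For a fixed $P$, the users' likelihood-ratio operators commute, which reduces the comparison to a classical one. The basis that diagonalizes them depends on $P$, but the resulting bound is a quadratic form that depends only on $Q$.

**Theorem 6 (Strong data processing for protocols).** *There is a universal constant $C_0$ with the following property. For every $(\alpha,\delta)$-local protocol and every $Q\in\Delta(\mathcal X)$, there is a map $v_Q$ from $\mathcal X$ into a Euclidean unit ball such that, for all $P\in\Delta(\mathcal X)$,*
$$h^2(\pi_P,\pi_Q)\le C_0\Big(\alpha^2n\,\|\mathbb E_Pv_Q-\mathbb E_Qv_Q\|^2+n\sqrt\delta\Big).\tag{1}$$

The order of the quantifiers is essential. One bounded statistic, computable from $Q$ and the protocol, detects every $P$ that the protocol can distinguish from $Q$.

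## 4 Simulation by Statistical Queries

The simulator maintains a reference distribution $Q$ and tests whether $\mathbb E_Pv_Q$ is close to $\mathbb E_Qv_Q$. If so, it runs the protocol on synthetic data from $Q$. Otherwise, the test supplies a query that moves $Q$ toward $P$.

For an accuracy $\gamma\in(0,1)$, set
$$\tau=\min\Big\{1,\frac{\gamma}{\sqrt{8C_0\alpha^2n}}\Big\},\quad B=\sqrt{2\log\frac{80}\tau},\quad \xi=\frac{\tau}{16B},\quad N=\Big\lfloor\frac{2\log|\mathcal X|}{\xi^2}\Big\rfloor+1,\quad k=\Big\lceil\log_2\frac{2N}\gamma\Big\rceil.$$

**Algorithm 1.** Start with $Q$ uniform on $\mathcal X$, and repeat the following epoch.

1. Draw independent standard Gaussian vectors $g_1,\dots,g_k$. Let $\phi_j(x)$ be $\langle g_j,v_Q(x)\rangle/B$, clipped to $[-1,1]$.
2. Query each $\phi_j$ with tolerance $\xi$, and receive $a_j$.
3. If $|a_j-\mathbb E_Q\phi_j|\le2\xi$ for all $j$, output a sample from $\pi_Q$ and stop.
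4. Otherwise, take a violating $j$, let $b=\operatorname{sign}(a_j-\mathbb E_Q\phi_j)$, and update $Q(x)\propto Q(x)e^{b\xi\phi_j(x)}$.

**Theorem 7 (SQ simulation).** *Consider an $(\alpha,\delta)$-local protocol with $\delta\le\gamma^4/(8C_0n)^2$. For every $P$ and every valid oracle, the output law of Algorithm 1 is within total variation distance $\gamma$ of $\pi_P$. The algorithm makes at most*
$$Nk=\tilde O\Big(\frac{(1+\alpha^2n)\log|\mathcal X|}{\gamma^2}\Big)\quad\text{queries of tolerance}\quad\xi=\tilde\Omega\Big(\frac{\gamma}{\sqrt{1+\alpha^2n}}\Big),$$
*where the notation hides polylogarithmic factors in $n$, $1/\gamma$ and $\log|\mathcal X|$.*

The proof is in Appendix C. Conversely, randomized response answers statistical queries with polynomially many users (Kasiviswanathan et al., 2011), and it is actively private. Taking $\gamma$ to be a small constant gives the following.

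**Corollary 8 (Learnability).** *A concept class over $\{0,1\}^d$ is learnable by $(\alpha,\delta)$-local quantum protocols with polynomially many users and $\delta\le c/n^2$ if and only if it is learnable with polynomially many statistical queries of inverse-polynomial tolerance.*

Since Theorem 7 holds for every $P$, this covers realizable and agnostic learning, for a fixed marginal or for all marginals.

## 5 Minimax Risk

Proofs for this section are in Appendix D.

### 5.1 Lower and upper bounds

Let $\mathcal P\subseteq\Delta(\mathcal X)$ be finite, and let $L:\mathcal P\times\mathcal Y\to[0,1]$ be a loss. The risk of a protocol is $\max_{P\in\mathcal P}\mathbb E_{y\sim\pi_P}L(P,y)$. The private DEC of Chen and Rakhlin (2025) is
$$\mathsf{dec}_\varepsilon(\mathcal P)=\sup_{Q\in\operatorname{co}(\mathcal P)}\ \inf_{p,q}\ \sup_{P\in\mathcal P}\Big\{\mathbb E_{y\sim p}L(P,y)\ \Big|\ \mathbb E_{f\sim q}(\mathbb E_Pf-\mathbb E_Qf)^2\le\varepsilon^2\Big\}.$$
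Here $p\in\Delta(\mathcal Y)$, $q$ is a distribution over functions $f:\mathcal X\to[0,1]$, and $\sup\emptyset=0$.

**Theorem 9 (DEC lower bound and classical simulation).** *Let $\gamma\in(0,1/2]$ and $\delta\le c\gamma^4/n^2$. If an $(\alpha,\delta)$-local protocol with $n$ users has risk $r$, then*
$$r\ \ge\ \mathsf{dec}_{c\gamma/(\alpha\sqrt n)}(\mathcal P)-\gamma .$$
*Moreover, a classical sequential $\alpha$-LDP protocol with $O\big(n\gamma^{-2}\log(|\mathcal P|/\gamma)\log(1/\gamma)\big)$ users, each sending one bit, has risk at most $r+2\gamma$.*

### 5.2 Application: testing, estimation, and parities

**Corollary 10.** *The following hold for $(\alpha,\delta)$-local protocols with $\delta\le c/n^2$.*

1. *Distinguishing two compact convex sets of distributions at total variation distance $t$, with success probability $2/3$, requires $n\ge c/(\alpha^2t^2)$.*
2. *Estimating a distribution on $k\ge2$ points incurs worst-case expected total variation error at least $c\min\{1,k/(\alpha\sqrt n)\}$.*
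3. *For $d\ge4$, learning parities under the uniform distribution on $\{0,1\}^d$, to error $1/4$ with probability $2/3$, requires $n\ge c\,2^d/\alpha^2$.*

Classical non-interactive protocols attain the first two bounds up to constants (Joseph et al., 2019; Duchi et al., 2018). Testing each parity by randomized response attains the third up to a factor $O(d)$. The locally private parity learner of Angrisani and Kashefi (2022) uses quantum *examples*, so it does not conflict with part 3.

### 5.3 Application: quantum data

Suppose instead that each user's memory starts with one copy of an unknown state $\rho$, and that her isometries do not depend on $\rho$. Active privacy is then required for every pair of input states.

**Proposition 11.** *For actively $(\alpha,0)$-private protocols on quantum data, the conclusion of Proposition 5 holds with $\eta=0$ and $\mathcal D$ the set of density matrices. Consequently, estimating all Pauli expectations of an $m$-qubit state to accuracy $\varepsilon\le1/3$, with probability $2/3$, requires $n\ge c\,2^m/(\alpha^2\varepsilon^2)$.*

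Without privacy, entangled measurements solve this problem with $O(m/\varepsilon^4)$ copies (Huang, Kueng and Preskill, 2021).

## 6 Passive Adversaries under Approximate Privacy

Theorem 6 allows either a passive adversary or a positive $\delta$. It cannot allow both.

**Proposition 12.** *Let $p(\cdot\mid x)$ be an $(\alpha,\delta_0)$-differentially private mechanism on $\mathcal X^n$ in the central model. For every integer $r\ge1$, there is a passively $(\alpha,\delta_0+1/r)$-private protocol with $2nr$ rounds whose output on $x$ has law exactly $p(\cdot\mid x)$.*

Conversely, the output of a passively private protocol is centrally private, so the two models have the same power. For example, parities can be learned to constant accuracy with $O(d/\alpha)$ users and any $\delta>0$, by the central learner of Kasiviswanathan et al. (2011).

The construction (Appendix E) collects the data at a superposed time and then returns it. A deviating server would learn everything. The proposition should therefore be read as showing that Definition 2 is too weak when $\delta>0$.

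## 7 Conclusion

On classical data, quantum communication and full interaction leave locally private learning within the statistical query model. Two questions remain open here. Our bound for active adversaries requires $\delta\lesssim n^{-2}$, and does not cover the range $n^{-2}\ll\delta\ll n^{-1}$. For quantum data, we prove a lower bound but no matching characterization.

## A Technical Tools

**Lemma A.1 (Douglas, 1966).** *If $FF^\dagger\preceq HH^\dagger$, then $F=HC$ for some $C$ with $\|C\|\le1$.*

**Strategy operators.** Let $W_i$ be the tensor product of all message spaces sent to or by user $i$. Run her isometries, feeding in one half of an unnormalized maximally entangled vector as each incoming message. This gives a vector in $W_i\otimes A_i$. Its reduced operator $J$ on $W_i$ is her *strategy operator*. Let $\mathcal S_i$ be the set of strategy operators of all sequences of isometries with these message spaces.

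Contracting the isometries of an adversary gives a linear map $\Gamma$ from $W_i$ to the adversary's final memory. Against $J$, its final state is $\Gamma J\Gamma^\dagger$.

**Lemma A.2 (Gutoski and Watrous, 2007).** *The set $\mathcal S_i$ is compact and convex, and contains a positive multiple of $I$. If $F\succeq0$ and $\operatorname{tr}FJ\le1$ for all $J\in\mathcal S_i$, then $F\preceq\Gamma^\dagger\Gamma$ for some adversary $\Gamma$.*

The second statement is their theorem on maximum output probabilities, applied to co-strategies.

In the same way, contracting the server's isometries gives a map $\Gamma_0$ on $\bigotimes_iW_i$. Let $T_y=\Gamma_0^\dagger E_y\Gamma_0$ and $T=\sum_yT_y$. Let $J_{i,x}$ be the strategy operator of user $i$ on input $x$, and put $J_i(P)=\mathbb E_{x\sim P}J_{i,x}$. Then
$$\pi_P(y)=\operatorname{tr}\Big[T_y\bigotimes_iJ_i(P)\Big],\qquad \operatorname{tr}\Big[T\bigotimes_iK_i\Big]=1\quad\text{for all }K_i\in\mathcal S_i.\tag{2}$$
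The second identity says that the server produces some output, whatever strategies the users follow.

**Lemma A.3 (Chen and Rakhlin, 2025, guarantee of LDP-E2D).** *Let $\mathcal P$ be finite and $\beta\in(0,1/2]$. There is a classical sequential $\alpha$-LDP protocol with $n'$ users, each sending one bit, that returns $\hat p\in\Delta(\mathcal Y)$ with the following property. For every $P\in\mathcal P$, with probability at least $1-\beta$,*
$$\mathbb E_{y\sim\hat p}L(P,y)\le\mathsf{dec}_{\bar\varepsilon}(\mathcal P),\qquad\bar\varepsilon=C\sqrt{\frac{\log(|\mathcal P|/\beta)\log(1/\beta)}{\alpha^2n'}}.$$

## B Proofs from Section 3

### B.1 Proof of Proposition 3

Let $\Phi_t(x)$ be the global pure state after round $t$. Fix $o\in\mathcal X$, and write $\mathbf o=(o,\dots,o)$. We claim that there are operators $M_{i,t}(x_i)$ on $A_i$, with $M_{i,t}(o)=I$, such that
$$\Phi_t(x)=\Big(\bigotimes_iM_{i,t}(x_i)\Big)\Phi_t(\mathbf o)\qquad\text{for all }x\in\mathcal X^n.\tag{3}$$

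This is clear for $t=0$. Suppose it holds for $t-1$, and let $i=i_t$. For $j\ne i$, set $M_{j,t}=M_{j,t-1}$. Round $t$ does not touch $A_j$, so
$$\Phi_t(x)=\Big(\bigotimes_{j\ne i}M_{j,t}(x_j)\Big)\Phi_t(x_i,\mathbf o_{-i}).$$
View $\Phi_t(\mathbf o)$ and $\Phi_t(x_i,\mathbf o_{-i})$ as matrices $F$ and $F'$ whose columns are indexed by a basis of $A_i$. Pure privacy gives $F'F'^\dagger\preceq e^\alpha FF^\dagger$. By Lemma A.1, $F'=FM^{\mathsf T}$ for some $M$. This means $\Phi_t(x_i,\mathbf o_{-i})=M\Phi_t(\mathbf o)$, with $M$ acting on $A_i$. Setting $M_{i,t}(x_i)=M$ proves (3).

Now take $t=R$ and $\Phi=\Phi_R(\mathbf o)$. Let $\Pi_i$ project onto the support of the marginal of $\Phi$ on $A_i$. Define
$$G_{i,x}=\Pi_iM_{i,R}(x)^\dagger M_{i,R}(x)\Pi_i,\qquad G_i(P)=\mathbb E_{x\sim P}G_{i,x},\qquad T_y=\operatorname{tr}_{\rm server}\big[E_y|\Phi\rangle\langle\Phi|\big].$$
By (3), the probability of $y$ on input $x$ is exactly $\operatorname{tr}[T_y\bigotimes_iG_{i,x_i}]$. This gives condition 2. These probabilities sum to one for every $x$, so multilinearity gives condition 3 with equality.

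For condition 1, let $F$ be the matrix of $\Phi$ with columns indexed by $A_i$. The state outside $A_i$ on input $(x,\mathbf o_{-i})$ is $FG_{i,x}^{\mathsf T}F^\dagger$, so privacy gives $F(e^\alpha G_{i,x'}-G_{i,x})^{\mathsf T}F^\dagger\succeq0$. Since $\Pi_i^{\mathsf T}$ projects onto the range of $F^\dagger$, it follows that $G_{i,x}\preceq e^\alpha G_{i,x'}$. Averaging over $x$ and $x'$ finishes the proof. ∎

### B.2 Proof of Proposition 4

Let $\lambda=e^\alpha$. In the first two steps, we fix a user and drop the index $i$.

**Step 1: an operator inequality.** We claim that for all $x,x'$ there is $K\in\mathcal S$ with
$$J_x\preceq\lambda J_{x'}+\delta K.\tag{4}$$
Otherwise, $H=J_x-\lambda J_{x'}$ lies outside the closed convex set $\{\delta K-Z:K\in\mathcal S,\ Z\succeq0\}$. Separation gives a nonzero $F\succeq0$ with $\operatorname{tr}FH>\delta\max_{K\in\mathcal S}\operatorname{tr}FK$. The maximum is positive, and we scale $F$ so that it equals one.

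By Lemma A.2, $F\preceq\Gamma^\dagger\Gamma$ for some adversary. By Lemma A.1, $F=\Gamma^\dagger E\Gamma$ with $0\preceq E\preceq I$. Hence $\operatorname{tr}E\Gamma J_x\Gamma^\dagger>\lambda\operatorname{tr}E\Gamma J_{x'}\Gamma^\dagger+\delta$, which contradicts privacy.

If $\delta=0$, then (2) and (4) show that $G_i=J_i$ is a product form. We assume $\delta>0$ from now on.

**Step 2: smoothing.** Fix $o\in\mathcal X$ and let $\kappa=7\sqrt\delta$. For each $x$, we construct $G_x$ and $K_x\in\mathcal S$ with
$$\lambda^{-1}J_o\preceq G_x\preceq\lambda J_o,\qquad \pm(G_x-J_x)\preceq\kappa K_x.\tag{5}$$

By (4), there are $K',K''\in\mathcal S$ with $J_x\preceq\lambda J_o+\delta K'$ and $J_o\preceq\lambda J_x+\delta K''$. Set
$$Z=J_x-\lambda^{-1}J_o+\lambda^{-1}\delta K'',\qquad A=(\lambda-\lambda^{-1})J_o,\qquad Y=\delta(K'+K'').$$
Then $0\preceq Z\preceq A+Y$. Lemma A.1, applied to the block row $[A^{1/2}\ \ Y^{1/2}]$, gives $Z^{1/2}=A^{1/2}C_1+Y^{1/2}C_2$ with $\|C_1\|,\|C_2\|\le1$. Let $D=Y^{1/2}C_2$, and define
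$$\tilde Z=(Z^{1/2}-D)(Z^{1/2}-D)^\dagger=A^{1/2}C_1C_1^\dagger A^{1/2},\qquad G_x=\lambda^{-1}J_o+\tilde Z.$$
Since $0\preceq\tilde Z\preceq A$, the first part of (5) holds.

For the second part, we have $DD^\dagger\preceq Y$ and $\pm(Z^{1/2}D^\dagger+DZ^{1/2})\preceq\sqrt\delta\,Z+DD^\dagger/\sqrt\delta$. Also, $G_x-J_x=\tilde Z-Z+\lambda^{-1}\delta K''$ and $Z\preceq J_x+\delta K''$. Therefore
$$\pm(G_x-J_x)\preceq\sqrt\delta\,(J_x+\delta K'')+(\delta+\sqrt\delta)(K'+K'')+\delta K''.$$
The right side is a nonnegative combination of elements of $\mathcal S$ with total weight at most $7\sqrt\delta$. Convexity of $\mathcal S$ gives (5).

**Step 3: combining the users.** Take $T_y$ from (2), and let $G_i(P)$ and $K_i(P)$ be the averages of $G_{i,x}$ and $K_{i,x}$ under $P$. Condition 1 follows from (5).

For condition 2, write $G_i(P)-J_i(P)=\Delta_i^+-\Delta_i^-$, where
$$\Delta_i^\pm=\tfrac12\big(\kappa K_i(P)\pm(G_i(P)-J_i(P))\big)\succeq0.$$
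Expand $\bigotimes_i(J_i(P)+\Delta_i^+-\Delta_i^-)$ and bound each term in absolute value. By (2),
$$\|w_P-\pi_P\|_1\le\operatorname{tr}\Big[T\bigotimes_i\big(J_i(P)+\kappa K_i(P)\big)\Big]-1=(1+\kappa)^n-1.$$

For condition 3, (5) gives
$$0\preceq G_i'\preceq(1+s)\big(J_i(Q)+\kappa K_i(Q)\big)-s\big(J_i(P)-\kappa K_i(P)\big).$$
The right side is a linear combination of strategy operators whose coefficients sum to $1+(1+2s)\kappa$. Tensor products preserve the order on positive semidefinite operators, so (2) and multilinearity give $\operatorname{tr}[T\bigotimes_iG_i']\le(1+3\kappa)^n$. Finally, $3n\kappa\le1$ implies $(1+3\kappa)^n-1\le6n\kappa=\eta$. ∎

### B.3 Proof of Proposition 5

**The map $v_Q$.** By condition 1, the support of $G_i(P)$ does not depend on $P$, and we restrict $W_i$ to it. Let $G=\bigotimes_iG_i(Q)$ and $a=e^{2\alpha}-1$. Define
$$\omega_y=G^{1/2}T_yG^{1/2},\qquad\omega=\sum_y\omega_y,\qquad L_i(P)=G_i(Q)^{-1/2}G_i(P)G_i(Q)^{-1/2}-I.$$
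Then $|\operatorname{tr}\omega-1|\le\eta$ and $L_i(Q)=0$. The spectrum of $L_i(P)$ lies in $[e^{-2\alpha}-1,a]\subseteq[-a,a]$. With $L_i(P)$ acting on the $i$-th tensor factor, set
$$v_Q(P)=\frac1{a\sqrt{n\operatorname{tr}\omega}}\bigoplus_{i=1}^nL_i(P)\,\omega^{1/2},$$
and use the Hilbert–Schmidt norm. This map is affine, takes values in the unit ball, and vanishes at $Q$.

**Reduction to classical measures.** Fix $P$. The operators $L_i(P)$ act on different factors, so they commute. Let $\Pi_\ell$ be their joint spectral projector for the eigenvalues $\ell=(\ell_1,\dots,\ell_n)$. Put
$$\nu(y,\ell)=\operatorname{tr}\omega_y\Pi_\ell\ge0,\qquad\Lambda(\ell)=\prod_i(1+\ell_i).$$
The $y$-marginals of $\nu$ and $\Lambda\nu$ are $w_Q$ and $w_P$. Define
$$m=\int\sum_i\ell_i\,d\nu,\qquad V=\int\sum_i\ell_i^2\,d\nu=\sum_i\operatorname{tr}\omega L_i(P)^2\le2a^2n\|v_Q(P)\|^2.$$
We use the elementary bound
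$$\log(1+u)\ge u-\frac{u^2}{2\theta}\qquad\text{whenever }0<\theta\le\min\{1,1+u\}.\tag{6}$$

**The linear term.** Apply condition 3 with $s=e^{-2\alpha}/2$. This is allowed because $1-s\ell_i\ge1/2$. Using $z\ge1+\log z$ and (6) with $\theta=1/2$,
$$1+\eta\ \ge\ \int\prod_i(1-s\ell_i)\,d\nu\ \ge\ \operatorname{tr}\omega+\int\sum_i\log(1-s\ell_i)\,d\nu\ \ge\ 1-\eta-sm-s^2V.$$
Hence $-m\le4e^{2\alpha}\eta+V/2$.

**The Hellinger distance.** We have $(\sqrt\Lambda-1)^2\le\Lambda-1-\log\Lambda$, and condition 2 gives $\int(\Lambda-1)\,d\nu\le2\eta$. By data processing and (6) with $\theta=e^{-2\alpha}$,
$$h^2(w_P,w_Q)\le\int(\sqrt\Lambda-1)^2d\nu\le2\eta-m+\tfrac12e^{2\alpha}V\le6e^{2\alpha}\eta+e^{2\alpha}V.$$
Condition 2 also gives $h^2(\pi_P,w_P)\le\eta$, and likewise for $Q$. By the triangle inequality, $h^2(\pi_P,\pi_Q)\le3(2\eta+6e^{2\alpha}\eta+e^{2\alpha}V)$, which implies the claim. ∎

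### B.4 Proof of Theorem 6

If $42n\sqrt\delta>1/2$, then (1) holds for any $C_0\ge168$, because $h^2\le2$. Otherwise, apply Proposition 3 or 4, and then Proposition 5. An affine map on $\Delta(\mathcal X)$ is the expectation of its values at point masses. Finally, $e^{2\alpha}-1\le7\alpha$ for $\alpha\le1$. ∎

## C Proof of Theorem 7

**Number of epochs.** When step 4 replaces $Q$ by $Q'$, we have $b(\mathbb E_P\phi_j-\mathbb E_Q\phi_j)>\xi$. By Hoeffding's lemma,
$$D_{\rm KL}(P\|Q')-D_{\rm KL}(P\|Q)=\log\mathbb E_Qe^{b\xi\phi_j}-b\xi\,\mathbb E_P\phi_j\le\frac{\xi^2}2-\xi^2.$$
The divergence starts at no more than $\log|\mathcal X|$, so the algorithm stops within $N$ epochs.

**Soundness of the test.** Condition on the past. Suppose that $\Delta=\mathbb E_Pv_Q-\mathbb E_Qv_Q$ has $\|\Delta\|>\tau$. A standard Gaussian vector $g$ satisfies $|\langle g,\Delta\rangle|\ge\tau/2$ with probability at least $0.6$. The clipping error
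$$e(g)=(\mathbb E_{x\sim P}+\mathbb E_{x\sim Q})\big(|\langle g,v_Q(x)\rangle|-B\big)_+$$
has expectation at most $2e^{-B^2/2}=\tau/40$, since $\|v_Q(x)\|\le1$. By Markov's inequality, $e(g)\le\tau/4$ with probability at least $0.9$.

Thus, independently for each $j$ and with probability at least $1/2$, we have $|\mathbb E_P\phi_j-\mathbb E_Q\phi_j|\ge\tau/(4B)=4\xi$. In that case every valid answer triggers an update. The probability of ever stopping with $\|\Delta\|>\tau$ is therefore at most $N2^{-k}\le\gamma/2$.

**The output.** If the algorithm stops with $\|\Delta\|\le\tau$, then (1) gives $h^2(\pi_P,\pi_Q)\le\gamma^2/8+\gamma^2/8$. Hence $D_{\rm TV}(\pi_P,\pi_Q)\le\gamma/2$. Adding the two errors completes the proof. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 9

Fix $Q\in\operatorname{co}(\mathcal P)$ and let $v=v_Q$. Take $p=\pi_Q$. Let $q$ be the law of
$$f_g(x)=\tfrac12\big(1+\|v(x)\|\operatorname{sign}\langle g,v(x)\rangle\big),$$
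where $g$ is a standard Gaussian vector. By rotation invariance, $\mathbb E_g[f_g(x)\,g]=v(x)/\sqrt{2\pi}$. Let $\Delta=\mathbb E_Pv-\mathbb E_Qv$. For any unit vector $u$, the Cauchy–Schwarz inequality gives
$$\frac{\langle u,\Delta\rangle^2}{2\pi}=\Big(\mathbb E_g\big[\langle g,u\rangle(\mathbb E_Pf_g-\mathbb E_Qf_g)\big]\Big)^2\le\mathbb E_g(\mathbb E_Pf_g-\mathbb E_Qf_g)^2.$$

So every $P$ that satisfies the constraint in $\mathsf{dec}_\varepsilon$ has $\|\Delta\|^2\le2\pi\varepsilon^2$. Take $\varepsilon=c\gamma/(\alpha\sqrt n)$ with $c$ small. Then (1) gives $D_{\rm TV}(\pi_P,\pi_Q)\le\gamma$, and hence $\mathbb E_{y\sim p}L(P,y)\le r+\gamma$. This proves $\mathsf{dec}_\varepsilon(\mathcal P)\le r+\gamma$.

For the second claim, apply Lemma A.3 with $\beta=\gamma$ and with $n'$ large enough that $\bar\varepsilon\le\varepsilon$. The DEC is nondecreasing in $\varepsilon$, and the failure event adds at most $\gamma$ to the risk. ∎

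### D.2 Proof of Corollary 10

Since $v_Q$ takes values in the unit ball, (1) implies
$$D_{\rm TV}(\pi_P,\pi_Q)^2\le4C_0\alpha^2n\,D_{\rm TV}(P,Q)^2+C_0\sqrt c .\tag{7}$$

*Part 1.* A successful test has $D_{\rm TV}(\pi_P,\pi_Q)\ge1/3$ for a closest pair $P,Q$ from the two sets. Now apply (7).

*Part 2.* We may assume that $k$ is even. For $z\in\{\pm1\}^{k/2}$, let $P_z$ give masses $(1\pm\varepsilon z_j)/k$ to the two points of the $j$-th pair. Flipping one sign changes $P_z$ by $2\varepsilon/k$ in total variation. For $\varepsilon=c'\min\{1,k/(\alpha\sqrt n)\}$ with $c'$ small, (7) shows that the output law changes by at most $1/2$. Under a uniform $z$, any estimate therefore gets each sign wrong with probability at least $1/4$. A wrong sign contributes at least $\varepsilon/k$ to the total variation error, so the expected error is at least $\varepsilon/8$.

*Part 3.* Let $Q$ be uniform on pairs $(u,b)\in\{0,1\}^d\times\{\pm1\}$. Let $P_S$ be the law of $(u,\chi_S(u))$, where $\chi_S$ is the parity on $S$. Then $\mathbb E_{P_S}v_Q-\mathbb E_Qv_Q=\mathbb E_Q[b\chi_S(u)v_Q(u,b)]$. By Bessel's inequality, the squared norms of these vectors sum to at most one.

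By Parseval's identity, a fixed hypothesis has error at most $1/4$ on at most four parities. For uniformly random $S$, a successful learner thus has $\mathbb E_SD_{\rm TV}(\pi_{P_S},\pi_Q)\ge2/3-4\cdot2^{-d}\ge1/3$. Averaging (1) over $S$ gives $1/9\le C_0(\alpha^2n2^{-d}+\sqrt c)$. ∎

### D.3 Proof of Proposition 11

The strategy operator $J_i(\rho)\in\mathcal S_i$ is affine in $\rho$. Step 1 of Appendix B.2, with $\delta=0$, gives $J_i(\rho)\preceq e^\alpha J_i(\rho')$. Together with (2), this is an $(\alpha,0)$-product form, and Proposition 5 applies.

Let $D=2^m$, and let $v$ be the map for the reference state $I/D$. Since $v$ is affine,
$$v(\rho)=v(I/D)+\sum_{O\ne I}\operatorname{tr}(O\rho)\,u_O$$
for some vectors $u_O$, where $O$ ranges over Pauli operators. For a Haar-random pure state, the coefficients $\operatorname{tr}(O\rho)$ are centered and uncorrelated, with variance $1/(D+1)$. As $\|v\|\le1$, we get $\sum_{O\ne I}\|u_O\|^2\le D+1$. Some $O$ therefore has $\|u_O\|^2\le1/(D-1)$.

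An $\varepsilon$-accurate protocol separates $I/D$ from $(I+3\varepsilon O)/D$ by at least $1/3$ in total variation. Proposition 5 then gives $1/9\le C\alpha^2n\varepsilon^2/(D-1)$. ∎

## E Proof of Proposition 12

**The protocol.** The server prepares a clock in the state $r^{-1/2}\sum_{k=1}^r|k\rangle$. For each phase $t=1,\dots,r$, the parties do the following coherently, using fresh registers.

1. The server sends each user the bit $\mathbf 1\{k=t\}$, which she keeps. She replies with $x_i$ if the bit is 1, and with a blank otherwise.
2. Controlled on $k=t$ and on the replies $x$, the server prepares $\sum_y\sqrt{p(y\mid x)}\,|y\rangle^{\otimes(n+1)}$. If $k\ne t$, these registers stay blank.
3. The server sends each user her own reply and one of the $n+1$ registers. She keeps both.

At the end, the server measures the clock and its remaining register from that phase. The outcome has law $p(\cdot\mid x)$.

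**Privacy.** Fix a user $i$ and a time during phase $t$. In each branch $k<t$, her memory records both $k$ and $y$, and holds the only copy of her reply. Her memory also identifies the branch $k=t$ once she has been contacted in this phase.

The state outside $A_i$ is therefore a sum of three positive semidefinite parts:

- The branches $k<t$ contribute $\frac1r\sum_{k<t}\sum_yp(y\mid x)\,\sigma_{k,y}$, where the states $\sigma_{k,y}$ do not depend on $x_i$.
- The branch $k=t$, if she has been contacted, contributes an operator of trace $1/r$.
- The remainder does not depend on $x_i$.

For any $0\preceq E\preceq I$, the function $y\mapsto\frac1r\sum_{k<t}\operatorname{tr}E\sigma_{k,y}$ takes values in $[0,1]$. Central privacy of $p$ then shows that the states for two values of $x_i$ are $(\alpha,\delta_0+1/r)$-close. ∎
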